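# On Detecting Non-Gaussianity in Spatial Data with an Unknown Trend

Claude

*Autonomous unpublished manuscript*

**Abstract:** A stationary $d$-variate random field is observed at $n$ sites of an $N$-dimensional lattice, together with an unknown additive trend. We ask how far, in $L_2$, its marginal density must be from the normal family for the departure to be detectable. The density has six moments and Sobolev smoothness $r>\max(1,d/2)$. The trend has smoothness $\gamma>0$ in an $L_p$ sense, with $2\le p<\infty$. We prove a minimax lower bound for all these parameters. We also construct a test when $\gamma\le1$ or $\gamma\ge N/(4r+d-4)$, which covers every $\gamma$ if $N\le3$ and $r\ge3/2$. In this range the two bounds match up to constants for fields with a finite range of dependence, and up to at most a logarithmic factor under geometric mixing. For a univariate planar field of either kind with $r=2$, the rate has four regimes, and the known-trend rate $n^{-4/9}$ is attainable exactly when $\gamma\ge4/5$. For rough trends, the test detects features of the density that are much narrower than the error with which the trend can be estimated.

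**Keywords:** Test of normality; minimax separation rate; optimal bandwidth; spatial trend; spatial lattice data.

## 1 Introduction

Much of spatial statistics rests on the model of a trend plus a stationary Gaussian field (Cressie 1993). A natural check of this model is to remove the trend and examine the density of what remains. Jiang, Ling, Lu, Tjøstheim and Zhang (2020) develop bandwidth selection for stationary lattice data with this use in mind. They detrend six soil variables, following Hallin et al. (2009), and find skewness and multimodality in the estimated densities. Their theorems concern a field that is observed directly. Yet errors in a fitted trend can both create and conceal non-Gaussian features. Our objective is to determine which departures from normality can be established from data with an unknown trend, by any method, and which bandwidth finds them.

Without a trend the benchmark is classical. For independent observations with a density of smoothness $r$ on $\mathbb R^d$, the smallest detectable $L_2$ distance is of order $n^{-2r/(4r+d)}$; see Ingster (1987), Fromont and Laurent (2006) and Arias-Castro et al. (2018). Normality tests for stationary series and lattice fields are given by Epps (1987) and Horváth et al. (2020).

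With a trend, most earlier work gives sufficient conditions under which residuals can replace independent errors. Akritas and Van Keilegom (2001), Khmaladze and Koul (2009) and Müller et al. (2009) study the residual distribution function, the last for trends with more than $3N/2$ derivatives. Efromovich (2005) shows that a differentiable regression function of one variable causes no first-order loss in estimating the error density; see also Plancade (2009) and Samb (2011). Sharp results on the cost of a rough trend exist for variance estimation (Wang et al. 2008; Cai et al. 2009; Aronow and Lopatto 2026). We know of no published separation rate for testing normality under an unknown nonparametric trend, even with independent errors.

This paper makes three contributions.

First, we prove a lower bound for every test and every trend smoothness $\gamma>0$. It uses a random trend that hides a rapid oscillation of the density even after the data have been used to learn about that trend.

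Second, when $\gamma\le1$ or $\gamma\ge N/(4r+d-4)$, we construct a test that attains this bound under finite-range dependence. Under geometric mixing it loses at most a logarithmic factor, in one term only. Table 1 gives the result for the setting of the soil data. In the last two regimes, the fine features of the density are found by comparing nearby raw observations, without fitting a trend.

Third, the fine-scale part of the test has a version that needs no tuning. Its level tends to zero for every Gaussian array whose covariance is bounded below, whatever the trend and the correlation.

*Table 1: Minimax separation rate for $N=2$, $d=1$, $r=2$ and finite-range dependence. For $\gamma>2/9$ the same rates hold under geometric mixing.*

| Trend smoothness | $\gamma\ge4/5$ | $2/5\le\gamma<4/5$ | $2/9\le\gamma<2/5$ | $\gamma<2/9$ |
|---|---|---|---|---|
| Rate | $n^{-4/9}$ | $(n\log n)^{-\gamma/(\gamma+1)}$ | $n^{-4\gamma/(9\gamma+2)}$ | $n^{-\gamma}$ |

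Several ideas are borrowed. Quadratic density statistics go back to Bickel and Rosenblatt (1973), and the comparison of empirical and normal characteristic functions to Epps and Pulley (1983). Pairs with close covariates are used for variance estimation by Müller et al. (2003). Lower bounds with random signs are due to Ingster, and scanning over bandwidths follows Spokoiny (1996). A random trend that imitates noise appears in Wang et al. (2008). The replacement of $n$ by $n\log n$ is known for nonsmooth functionals (Lepski et al. 1999; Han et al. 2020), and the latter paper also obtains a sharp logarithm by taking $p<\infty$.

The conditions are listed in Appendix A. They are a Sobolev and a moment bound on the density, a bound on mean differences of the trend, and a spatial mixing condition. Nothing is assumed about joint densities.

Section 2 describes the problem and the statistics. Section 3 states the results, and Section 4 discusses their scope. All proofs are in Appendix B.

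## 2 Testing normality under a spatial trend: Basic principles

Let $\mathcal I=\{1,\dots,L\}^N$ and $n=L^N$, and let $\|\cdot\|$ be the maximum norm on sites. We observe

$$Y_i=g_i+X_i\in\mathbb R^d,\qquad i\in\mathcal I. \tag{2.1}$$

Here $g$ is deterministic, and $\{X_i\}$ is strictly stationary with marginal density $f$ and characteristic function $\psi(t)=Ee^{\iota t\cdot X_i}$, where $\iota^2=-1$. Write $\operatorname{dist}(f,\mathcal N)$ for the $L_2$ distance from $f$ to the family $\mathcal N$ of all normal densities. We test

$$H_0:\ f\in\mathcal N\qquad\text{against}\qquad H_1(\rho):\ \operatorname{dist}(f,\mathcal N)\ge\rho .$$

Under both hypotheses, the density, trend and field range over the classes given by assumptions (D), (G) and (M) of Appendix A, with fixed constants. Put

$$\mathcal R_n(\rho)=\inf_{\text{tests}}\Big\{\sup_{H_0}P(\text{reject})+\sup_{H_1(\rho)}P(\text{accept})\Big\}.$$

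We call $\rho_n$ the *minimax separation rate* if, for each $\eta\in(0,1)$, there are $c,C>0$ with $\mathcal R_n(c\rho_n)\ge1-\eta$ and $\mathcal R_n(C\rho_n)\le\eta$ for all large $n$.

Below, avg denotes an arithmetic mean. Let $k=\lceil\gamma\rceil$. For a finite set $\mathcal U$ of lags with positive coordinates, define residuals by

$$R_i(\mathcal U)=\operatorname*{avg}_{u\in\mathcal U}\nabla_u^kY_i,\qquad \nabla_u^kY_i=\sum_{l=0}^k(-1)^l\binom kl Y_{i+lu}. \tag{2.2}$$

A normal density has negligible energy at frequencies above $\log n$. To measure this energy up to frequency $T$, that is, down to bandwidth $1/T$, put

$$B_T=\{t\in\mathbb R^d:\log n<|t|\le T\},\qquad K_T(x)=\int_{B_T}\cos(t\cdot x)\,dt.$$

For values $(z_i)$ and a set $\mathcal P$ of ordered pairs of sites, let

$$U=\operatorname*{avg}_{(i,j)\in\mathcal P}K_T(z_i-z_j),\qquad \widetilde U=(|\mathcal P|/T^d)^{1/2}\,U. \tag{2.3}$$

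We use two versions, each with an integer spatial window $4\le\ell\le L/(100k)$.

The *residual statistic* $\widetilde U^{\rm res}(T,\ell)$ takes $z_i=R_i(\{2\ell,\dots,3\ell-1\}^N)$. Its pairs are all $(i,j)$ with $\|i-j\|\ge L/8$ and both sites in

$$J_\ell=\{i\in\mathcal I:\ \|i\|\le L/2,\ \ i_1\bmod(3k+2)\ell\in[0,\ell)\}.$$

The sites $i+lu$, $1\le l\le k$, that enter these residuals are at distance more than $\ell$ from $J_\ell$.

The *local statistic* $\widetilde U^{\rm loc}(T,\ell)$ takes $z_i=Y_i$ and all pairs in $\mathcal I$ with $\ell\le\|i-j\|\le2\ell$.

A third statistic handles the frequencies $|t|\le\log n$. Let $\Delta=\Delta_n$ be the effective range of dependence, defined in (A.2). Split these frequencies into shells $S_0=\{|t|\le1\}$ and $S_j=\{2^{j-1}<|t|\le2^j\}$. For $t\in S_j$ use the residuals

$$R_i=R_i(\Delta\{1,\dots,\ell_j\}^N),\qquad \ell_j=\lceil(A4^j)^{1/N}\rceil,\qquad i\in\mathcal I,\ \|i\|\le L/2,$$

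where $A$ is a large constant. With $\bar R$ and $\widehat V$ their empirical mean and covariance, put

$$\widehat G(t)=\operatorname*{avg}_ie^{\iota t\cdot(R_i-\bar R)}-e^{-t'\widehat Vt/2}.$$

The *coarse statistic* is

$$Q_n=\|\widehat G\|_*,\qquad\text{where}\quad \|h\|_*^2=\int_{|t|\le\log n}|h(t)|^2(1+|t|^{-d-3})\,dt. \tag{2.4}$$

Our test rejects when $Q_n$, or one suitably tuned statistic of the form (2.3), is large.

## 3 Detection of non-Gaussianity

### 3.1 The separation rate with given smoothness

Write $s=\gamma/N$, $D=4r+d$ and $q=\min(r,p,3)$. Define three frequencies,

$$T_{\rm or}=n^{2/D},\qquad T_{\rm res}=(n\log n)^{s/(2s+1)},\qquad T_{\rm loc}=n^{2s/(Ds+1)},$$

and set

$$T_n=\min\{T_{\rm or},\max(T_{\rm res},T_{\rm loc})\},\qquad \rho_n=T_n^{-r}+n^{-sq}. \tag{3.1}$$

Comparing exponents shows that, for large $n$,

$$T_n=\begin{cases}T_{\rm or},& s\ge2/(D-4),\\ T_{\rm res},&1/(D-4)\le s<2/(D-4),\\ T_{\rm loc},&s<1/(D-4).\end{cases} \tag{3.2}$$

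The first theorem shows that no test improves on $\rho_n$.

**Theorem 3.1** Consider the classes (D), (G) and (M), with $r>\max(1,d/2)$, $\gamma>0$ and $2\le p<\infty$. For every $\eta\in(0,1)$ there is $c>0$ such that $\mathcal R_n(c\rho_n)\ge1-\eta$ for all large $n$. This remains true if the $X_i$ are known to be independent.

The second theorem gives the performance of the test of Section 2.

**Theorem 3.2** In the setting of Theorem 3.1, suppose that the mixing rate in (M) satisfies $\varphi(t)=O(t^{-\mu})$ for some $\mu>\mu_0$, with $\mu_0$ given in (A.3). Suppose also that

$$\gamma\le1\qquad\text{or}\qquad\gamma\ge N/(D-4). \tag{3.3}$$

Put $\bar\rho_n=T_n^{-r}+(\Delta_n/L)^{\gamma q}$. For every $\eta\in(0,1)$ there is $C$ such that $\mathcal R_n(C\bar\rho_n)\le\eta$ for all large $n$.

Condition (3.3) holds for every $\gamma$ when $N\le4r+d-4$. Since $L^{-\gamma}=n^{-s}$, the two bounds differ only by the factor $\Delta_n^{\gamma q}$ in their second terms. This factor is bounded for a finite range, logarithmic under geometric mixing, and a small power of $n$ when $\mu$ is large. The next result follows at once.

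**Corollary 3.3** Consider the setting of Theorem 3.1.

(i) If (3.3) holds and the range of dependence is finite, then $\rho_n$ is the minimax separation rate.

(ii) Suppose that (3.3) holds and $n^{-sq}\le n^{-c}T_n^{-r}$ for some $c>0$. Then $\rho_n$ is also the minimax separation rate under geometric mixing, and under polynomial mixing with a sufficiently large exponent.

(iii) For a finite range of dependence and any $N$, the known-trend rate $n^{-2r/D}$ is attainable if and only if

$$\gamma\ge N\max\Big\{\frac2{D-4},\ \frac{2r}{qD}\Big\}.$$

**Remark:** The three frequencies have different origins. The first, $T_{\rm or}$, is the usual limit set by sampling error. The second, $T_{\rm res}$, is the highest frequency at which enough of an oscillation of $f$ survives detrending. Above it, the trend still cancels from $Y_i-Y_j$ for nearby sites. If $\gamma\le1$, each site has about $nT^{-1/s}$ usable neighbours at frequency $T$. Balancing the signal in these pairs against their noise gives $T_{\rm loc}$. When $s<1/(D-4)$, the bandwidth used by the test is smaller, by a power of $n$, than the usual error $n^{-s/(2s+1)}$ of trend estimation, provided $\Delta_n$ is at most logarithmic. Finally, $n^{-sq}$ comes from variation of the trend between adjacent sites, which cannot be told apart from noise.

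### 3.2 A fine-scale test with unknown smoothness

Let the *scan test* reject when $\widetilde U^{\rm res}(T,\ell)$ or $\widetilde U^{\rm loc}(T,\ell)$ exceeds $(\log n)^2$ for some powers of two with $1\le T\le\sqrt n$ and $4\le\ell\le L/(100k)$. Its only input is the order $k$ of the differences.

**Theorem 3.4** (i) Fix $c_0>0$. The rejection probability of the scan test tends to zero uniformly over all jointly Gaussian arrays $(Y_i)_{i\in\mathcal I}$ with arbitrary mean and with covariance matrix at least $c_0$ times the identity.

(ii) Under the conditions of Theorem 3.2, there is $C$ such that its power tends to one uniformly over the models in (D), (G) and (M) with

$$\Big(\int_{|t|>\log n}|\psi(t)|^2dt\Big)^{1/2}\ge C\log n\,\{T_n^{-r}+(\Delta_n/L)^{\gamma r}\}.$$

**Remark:** Part (i) allows discontinuous trends, nonstationary covariances and long memory. A nugget effect is enough for its covariance condition.

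## 4 Some further discussion

(1) The null hypothesis concerns only the marginal density. The lower bounds use independent Gaussian fields under the null, so all the results also hold for the narrower hypothesis that the whole field is Gaussian.

(2) Hölder trends correspond to $p=\infty$. Theorem 3.2 applies to them with $q=\min(r,3)$, by inclusion. Theorem 3.1 holds for them with $\rho_n$ replaced by $n^{-\epsilon}\rho_n$, for any $\epsilon>0$, as shown after its proof. The exponents are thus unchanged, but we do not determine the logarithmic factors in this case.

(3) If $N>4r+d-4$, the interval $1<\gamma<N/(D-4)$ is covered only by the lower bound. For $r=2$ and $d=1$ this requires a lattice of dimension at least six. We have not optimised $\mu_0$ or the constants. The results are asymptotic, and we make no claim about finite-sample performance.

## Appendix A: Spatial dependence and assumptions

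**(D)** For some $r>\max(1,d/2)$,

$$\int(1+|t|^2)^r|\psi(t)|^2dt\le M,\qquad E|X_i-EX_i|^6\le M.$$

The constant $M$ is large enough for the standard normal density $\phi$ to satisfy both inequalities strictly.

**(G)** For some $\gamma>0$, $2\le p<\infty$ and $M_g>0$, with $k=\lceil\gamma\rceil$, and for all $u\in\mathbb Z^N$,

$$\Big(n^{-1}\sum_{i:\ i,\,i+ku\in\mathcal I}|\nabla_u^kg_i|^p\Big)^{1/p}\le M_g(\|u\|/L)^\gamma .$$

**(M)** For sets of sites $S$ and $S'$, let $\alpha(S,S')$ be the supremum of $|P(F\cap F')-P(F)P(F')|$ over events $F$ and $F'$ generated by the field on $S$ and on $S'$. There are $\kappa\ge0$ and a nonincreasing $\varphi\ge0$ such that, for all disjoint finite $S$ and $S'$,

$$\alpha(S,S')\le(|S|+|S'|)^\kappa\,\varphi(\operatorname{dist}(S,S')). \tag{A.1}$$

The range is *finite* if $\varphi(t)=0$ for large $t$. Mixing is *geometric* if $\varphi(t)=O(e^{-ct})$ for some $c>0$. For the upper bounds we define

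$$\Delta_n=\min\{\Delta\in\{1,2,\dots\}:\varphi(\Delta)\le n^{-\kappa-d-10}\}, \tag{A.2}$$

$$\mu_0=4N(\kappa+d+10)\max(D/2,\ 2+1/s). \tag{A.3}$$

**Remarks:** (i) Assumption (G) is a discrete Nikolskii condition. It holds for $g_i=g(i/L)$ with $g$ in a Hölder ball of order $\gamma$. Assumption (M) includes both forms of spatial mixing used by Jiang et al. (2020).

(ii) Under (D), the Cauchy–Schwarz inequality gives $\int|\psi|\le C$, so $f\le C$. A bounded density with bounded moments cannot concentrate near a hyperplane. Hence the eigenvalues of $\Sigma=\operatorname{Var}X_i$ lie in a fixed interval $[c,C]$.

(iii) Call two subsets of $\mathcal I$ *separated* if their distance is at least $\Delta_n$. Under the conditions of Theorem 3.2, for large $n$,

$$\alpha(S,S')\le n^{-d-10}\ \text{ for separated sets},\qquad \Delta_n^{4N}\le T_n\le n^{2/D},\qquad \sum_{u\ne0}\varphi(\|u\|)^{1/2}<\infty. \tag{A.4}$$

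Note also that $D>5$.

## Appendix B: Technical proofs

Positive constants $c$ and $C$ may change from line to line, and $n$ is large. All bounds are uniform over the classes.

### B1 Some useful lemmas and their proofs

In Lemmas B.2–B.5 the conditions of Theorem 3.2 are in force. The statistics are unchanged by adding a constant to all observations, so there we take $EX_i=0$.

**Lemma B.1** Let $W$ and $W'$ be complex random variables determined by the field on $S$ and on $S'$. For $2<a\le\infty$,

$$|\operatorname{Cov}(W,W')|\le C\alpha(S,S')^{1-2/a}\|W\|_a\|W'\|_a .$$

**Proof.** This is Davydov's inequality; see Doukhan (1994, Section 1.2.2). ∎

Taking $a=4$ and using (A.4) gives, for real coefficients $a_v$,

$$E\Big|\sum_va_vX_v\Big|^2\le C\sum_va_v^2. \tag{B.1}$$

If $\mathcal U$ consists of $m$ lags of norm at most $h$, then (2.2), Jensen's inequality and (G) give

$$R_i(\mathcal U)=X_i+\xi_i+b_i,\qquad \xi_i=\sum_{v\ne0}w_vX_{i+v}, \tag{B.2}$$

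where $b_i$ is deterministic and

$$\max_v|w_v|\le2^k/m,\qquad \sum_v|w_v|\le2^k,\qquad n^{-1}\sum_i|b_i|^p\le C(h/L)^{\gamma p}. \tag{B.3}$$

**Lemma B.2** Let $1\le T\le\sqrt n$ and $\mathcal E=\int_{B_T}|\psi|^2$. Let $\mathcal P$ be a symmetric set of pairs with $\|i-j\|\ge3\Delta$, in which each site occurs at most $C|\mathcal P|/n$ times. Let $y_i$ be constants, or functions of the field on a set separated from all sites occurring in $\mathcal P$. Define $U$ by (2.3) with $z_i=X_i+y_i$, and put

$$\bar U=\int_{B_T}|\psi(t)|^2\Theta(t)\,dt,\qquad \Theta(t)=\operatorname*{avg}_{\mathcal P}\cos\{t\cdot(y_i-y_j)\}.$$

Then

$$E(U-\bar U)^2\le C\big(\Delta^N\mathcal E/n+T^d/|\mathcal P|\big).$$

Of assumption (D), only the boundedness of $f$ is needed.

**Proof.** Errors of order $T^{2d}n^{-d-10}\le n^{-10}$ are absorbed in the bound.

The square $(U-\bar U)^2$ is an average of integrals over $B_T^2$. Each integrand is a bounded function of the $X_i$ at sites of $\mathcal P$, times a bounded function of the $y_i$. By Lemma B.1, we may replace $(y_i)$ by an independent copy and condition on it. We can therefore assume that the $y_i$ are constants.

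Put $e_i(t)=e^{\iota t\cdot X_i}-\psi(t)$. Then $U-\bar U=U_1+U_2$, where

$$U_1=2\operatorname{Re}\operatorname*{avg}_{\mathcal P}\int_{B_T}e_i\bar\psi\,e^{\iota t\cdot(y_i-y_j)}dt,\qquad U_2=\operatorname*{avg}_{\mathcal P}\int_{B_T}e_i\bar e_j\,e^{\iota t\cdot(y_i-y_j)}dt.$$

Write $U_1=\sum_ih_i(X_i)$. The summands are centred and bounded by $CT^d/n$. Since $f\le C$, Plancherel's identity gives $Eh_i(X_i)^2\le C\mathcal E/n^2$. Apply Cauchy–Schwarz to sites at distance less than $\Delta$, and Lemma B.1 to the others. This gives $EU_1^2\le C\Delta^N\mathcal E/n+Cn^{-10}$.

For $EU_2^2$, consider two pairs $(i,j)$ and $(i',j')$. If one of the four sites is separated from the other three, their term is $O(n^{-10})$. Otherwise, after possibly interchanging $i'$ and $j'$, which does not change the summand, we have $\|i-i'\|<\Delta$ and $\|j-j'\|<\Delta$. The sets $\{i,i'\}$ and $\{j,j'\}$ are then separated. By Lemma B.1 and Cauchy–Schwarz, the term is at most $c_{i'-i}c_{j'-j}+O(n^{-10})$ in absolute value, where

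$$c_u^2=\int_{B_T}\int_{B_T}\big|Ee_0(t)\overline{e_u(t')}\big|^2dt'\,dt .$$

For fixed $t$, the inner expectation is the Fourier transform, in $t'$, of $x\mapsto E[e_0(t)\mid X_u=x]f(x)$. Hence the inner integral is at most

$$CE\big|E[e_0(t)\mid X_u]\big|^2=C\operatorname{Cov}\big(e_0(t),E[e_0(t)\mid X_u]\big).$$

This is bounded for $u=0$, and is at most $C\varphi(\|u\|)$ otherwise. By (A.4), $\sum_uc_u\le CT^{d/2}$. Thus $EU_2^2\le CT^d/|\mathcal P|$. ∎

**Lemma B.3** Let $\xi_i$ belong to the residual statistic with window $\ell$. Put $m=\ell^N$ and $\chi(t)=Ee^{\iota t\cdot\xi_i}$. If $\ell$ is large, $\Delta\le\ell^{1/4}$ and $|t|^2/m\le\ell^{1/8}$, then

$$|\chi(t)|\ge\exp(-C_1|t|^2/m)-C\ell^{-1/16}.$$

**Proof.** The weights lie in a cube of side $3k\ell$. Divide it into blocks of side at most $\lceil\ell^{1/2}\rceil$, with corridors of width $\lceil\ell^{1/4}\rceil$ between them.

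By (B.1) and (B.3), the corridor part of $\xi_i$ has second moment at most $C\ell^{-1/4}/m$. Removing it changes $\chi(t)$ by at most $C\ell^{-1/16}$. The blocks are separated, so the remaining characteristic function is within $Cn^{-9}$ of $\prod_BEe^{\iota t\cdot\xi_B}$, where $\xi_B$ is the sum over block $B$.

Each factor has modulus at least $1-x_B$, where $x_B=|t|^2E|\xi_B|^2/2$. By (B.1), $x_B\le C\ell^{1/8-N/2}\le1/2$ and $\sum_Bx_B\le C|t|^2/m$. The result follows from $1-x\ge e^{-2x}$ on $[0,1/2]$. ∎

The next lemma contains the choice of bandwidth and window.

**Lemma B.4** Put $\tilde\rho=T_n^{-r}+(\Delta/L)^{\gamma r}$. There are a constant $C_2$ and a statistic $\widetilde U$ among those of the scan test such that, for $1\le\lambda\le(\log n)^2$:

(i) if $f$ is normal, then $P(\widetilde U>\lambda)\le C/\lambda^2$;

(ii) if $\int_{|t|>\log n}|\psi|^2\ge C_2\lambda\tilde\rho^{\,2}$, then $P(\widetilde U\le\lambda)\le C/\lambda+o(1)$.

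**Proof.** Let $c_*\in(0,1)$ be a small constant. In the three cases of (3.2) make the following choices, rounding $\ell$ up and $T$ down to powers of two.

| Case | Statistic | $\ell$ | $T$ |
|---|---|---|---|
| 1 | residual | $T_n^{2/N}$ | $c_*T_n$ |
| 2 | residual | $(T_n^2/\log n)^{1/N}$ | $c_*T_n$ |
| 3 | local | $\max(4\Delta,\ LT_n^{-1/\gamma})$ | $c_*(L/\ell)^\gamma$ |

Write $m=\ell^N$. By (3.2) and (A.4), in every case

$$4\Delta\le\ell=o(L),\qquad T\le T_n,\qquad T(\ell/L)^\gamma\le Cc_*,\qquad T^{-r}\le Cc_*^{-r}\tilde\rho. \tag{B.4}$$

Lemma B.2 applies with $y_i=\xi_i+b_i$ and $|\mathcal P|\asymp n^2$ in Cases 1 and 2. It applies with $y_i=g_i$ and $|\mathcal P|\asymp nm$ in Case 3.

If $f$ is normal, then $|\bar U|\le\mathcal E\le n^{-10}$. So $E\widetilde U^2\le C$, which proves (i).

For (ii), assumption (D) gives $\int_{|t|>T}|\psi|^2\le MT^{-2r}$. Once $c_*$ is fixed, a large $C_2$ therefore ensures

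$$\mathcal E\ge\tfrac12C_2\lambda\tilde\rho^{\,2}\ge n^{-1+d/D}. \tag{B.5}$$

Put $\sigma=(T^d/|\mathcal P|)^{1/2}$. We claim that there are a number $\nu>0$ and a random variable $W\ge0$ with

$$U\ge\nu\mathcal E/2-W,\qquad EW\le C\sigma+o(\nu\mathcal E),\qquad\sigma\le C\nu\tilde\rho^{\,2}. \tag{B.6}$$

Given this claim, (B.5) yields $\nu\mathcal E/4\ge\lambda\sigma$ for large $C_2$. Then $P(U\le\lambda\sigma)\le P(W\ge\nu\mathcal E/4)$, and Markov's inequality proves (ii).

To verify (B.6), note first that (A.4) and (B.5) give $(\Delta^N\mathcal E/n)^{1/2}\le n^{-1/(4D)}\mathcal E$.

*Case 3.* Here (3.3) forces $\gamma\le1$, so $k=1$. By (G) and (B.4), for small $c_*$ and $t\in B_T$,

$$\Theta(t)\ge1-\tfrac12T^2\operatorname*{avg}_{\mathcal P}|g_i-g_j|^2\ge1-Cc_*^2\ge\tfrac12 .$$

Take $\nu=1$ and $W=|U-\bar U|$. Since $m\ge nT_n^{-1/s}$, we have $\sigma^2\le CT_n^{d+1/s}n^{-2}=CT_n^{-4r}$. This proves (B.6).

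*Cases 1 and 2.* Take $\nu=\min_{|t|\le T}|\chi(t)|^2$. The windows of the two sites of a pair are separated. By Lemma B.1, (B.3) and (B.4), for small $c_*$,

$$E\Theta(t)=|\chi(t)|^2\operatorname*{avg}_{\mathcal P}\cos\{t\cdot(b_i-b_j)\}+O(n^{-10})\ge\nu/2-Cn^{-10}.$$

Two summands of $\Theta(t)$ depend on separated sets, except for a fraction $O(m/n)$ of choices. Hence $\operatorname{Var}\Theta(t)\le Cm/n\le Cn^{4/D-1}$. Put

$$W=|U-\bar U|+\int_{B_T}|\psi|^2|\Theta-E\Theta|\,dt+Cn^{-10}\mathcal E .$$

The first inequality of (B.6) holds, and $EW\le C\sigma+Cn^{-c}\mathcal E$ with $c>0$ independent of $c_*$. Also

$$\sigma\le CT_n^{d/2}/n=CT_n^{-2r}(T_n/T_{\rm or})^{D/2}.$$

The conditions of Lemma B.3 hold by (A.4). In Case 1, $T^2/m\le1$, so $\nu$ is bounded below and (B.6) follows. In Case 2, $T^2/m\le c_*^2\log n$, so $\nu\ge n^{-3C_1c_*^2}$ for small $c_*$. In this case $T_n/T_{\rm or}$ is at most a fixed negative power of $n$. Taking $c_*$ small enough again gives (B.6). ∎

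**Lemma B.5** Let $\psi_0(t)=e^{-t'\Sigma t/2}$ and $\delta=\psi-\psi_0$. If $A$ is large enough, there is $C_3$ such that, with probability tending to one,

$$Q_n\ge\|\delta\|_*/8-C_3\bar\rho_n,\qquad\text{and}\qquad Q_n\le C_3\bar\rho_n\ \text{ if $f$ is normal}.$$

**Proof.** On each shell use the decomposition (B.2). Subtracting a constant from the residuals does not alter $\widehat G$, so we may assume $\operatorname{avg}b_i=0$. Put $V_b=\operatorname{avg}b_ib_i'$ and

$$\chi_1(t)=\prod_v\psi(w_vt),\quad \chi_0(t)=\prod_v\psi_0(w_vt),\quad \beta_1(t)=\operatorname*{avg}_ie^{\iota t\cdot b_i},\quad \beta_0(t)=e^{-t'V_bt/2}.$$

Define $G=\psi\chi_1\beta_1-\psi_0\chi_0\beta_0$.

*The random error.* We show that $E\|\widehat G-G\|_*=o(\bar\rho_n)$. Fix a shell, and put $Z_i=X_i+\xi_i$ and $\varrho^2=(\Delta\ell_j)^N/n$. Suppose that $\|h_i(Z_i)\|_3\le C(1+|b_i|)$. Cauchy–Schwarz for sites within distance $2k\Delta\ell_j$, and Lemma B.1 for the others, give

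$$\operatorname{Var}\{\operatorname{avg}h_i(Z_i)\}\le C\varrho^2. \tag{B.7}$$

Let $F(x)=e^{\iota x}-1-\iota x$, so that $|F(x)-F(y)|\le|x-y|(|x|+|y|)$. Since $\|Z_i\|_6\le C$, the bound (B.7) applies to $Z_i$, to $R_iR_i'-b_ib_i'$ and to $\{F(t\cdot R_i)-F(t\cdot b_i)\}/|t|^2$. Moreover,

$$\operatorname{avg}e^{\iota t\cdot(R_i-\bar R)}=1+\operatorname{avg}F\{t\cdot(R_i-\bar R)\},\qquad \beta_1(t)Ee^{\iota t\cdot Z_i}=1+E\operatorname{avg}F(t\cdot R_i).$$

With $V=\operatorname{Var}Z_i+V_b$, it follows that

$$\big|\widehat G(t)-\beta_1(t)Ee^{\iota t\cdot Z_i}+e^{-t'Vt/2}\big|\le|t|^2\{W_0+W(t)\}.$$

Here $W_0=C|\bar R|(\operatorname{avg}|R_i|+|\bar R|)+|\widehat V-V|$ has mean at most $C\varrho$, and $EW(t)^2\le C\varrho^2$.

The distinct sites entering $Z_i$ are mutually separated. Lemma B.1 and the bounded second moments therefore give

$$|Ee^{\iota t\cdot Z_i}-\psi\chi_1|\le C\min(n^{-9},|t|^2)\le Cn^{-1}|t|^{7/4},\qquad \Big|\operatorname{Var}Z_i-\Big(1+\sum_vw_v^2\Big)\Sigma\Big|\le Cn^{-5}.$$

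Both $|t|^2$ and $|t|^{7/4}$ have $\|\cdot\|_*$ norm at most a power of $\log n$. Summing over the shells,

$$E\|\widehat G-G\|_*\le(\log n)^C(\Delta^N/n)^{1/2}.$$

By (A.4) this is $o(n^{-2r/D})$, and hence $o(\bar\rho_n)$.

*The deterministic part.* Write

$$G=\delta\chi_1\beta_1+\psi_0(\chi_1-\chi_0)\beta_1+\psi_0\chi_0(\beta_1-\beta_0). \tag{B.8}$$

Put $p_*=\min(p,3)$ and $v_j=(\Delta\ell_j/L)^\gamma$. On $S_j$ we have $v_j\le C_A(1+|t|)^{2s}(\Delta/L)^\gamma$, and $|t|v_j\to0$ uniformly. Taylor expansion and (B.3) give $|\beta_1|\ge1/2$ and $|\beta_1-\beta_0|\le C(|t|v_j)^{p_*}$. Since $\psi_0(t)\le e^{-c|t|^2}$, the last term of (B.8) has norm at most $C_A(\Delta/L)^{\gamma p_*}\le C_A\bar\rho_n$. If $f$ is normal, the other two terms vanish.

In general, $|\chi_1|\ge1-C|t|^2\sum w_v^2\ge1-C/A\ge1/2$. So the first term has norm at least $\|\delta\|_*/4$. This norm is finite because $|\delta(t)|\le C|t|^2$.

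For the second term, use

$$|\chi_1-\chi_0|\le\sum_v|\delta(w_vt)|,\qquad \psi_0^2\,(1+|t|^{-d-3})\le C|t|^{-d-3}.$$

For $A\ge2^k$ we have $|w_vt|\le1$ on $S_j$. A change of variables gives

$$\Big(\int_{S_j}|\delta(w_vt)|^2|t|^{-d-3}dt\Big)^{1/2}\le|w_v|^{3/2}\|\delta\|_* .$$

By (B.3), $\sum_v|w_v|^{3/2}\le CA^{-1/2}2^{-j}$. Summing over $j$, the second term has norm at most $CA^{-1/2}\|\delta\|_*$. This is at most $\|\delta\|_*/8$ for large $A$, and both assertions follow. ∎

The remaining two lemmas serve the lower bound.

**Lemma B.6** Let $g$ be a random array on $\mathbb Z^N$ and let $1\le\ell\le L$. Suppose that $E|g_i|^p\le\sigma^p$, and that $E|\mathcal Dg_i|^p\le(\sigma\ell^{-k})^p$ for every product $\mathcal D$ of $k$ unit coordinate differences. Then (G) fails with probability at most $C\{\sigma(L/\ell)^\gamma\}^p$.

**Proof.** Consider the norm $(n^{-1}\sum_i|\cdot|^p)^{1/p}$ over the cube $[-3L,3L]^N$. By Markov's inequality, with probability at least $1-Cz^{-p}$, the norm of $g$ is at most $z\sigma$ and that of each $\mathcal Dg$ is at most $z\sigma\ell^{-k}$.

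The operator $\nabla_u^k$ is a sum of at most $(N\|u\|)^k$ signed and shifted operators $\mathcal D$. It is also a sum of $2^k$ signed shifts. So on this event the left side of (G) is at most

$$Cz\sigma\min(1,\|u\|/\ell)^k\le Cz\sigma(\|u\|/\ell)^\gamma.$$

Take $z=M_g(\ell/L)^\gamma/(C\sigma)$. ∎

For an integer $T\to\infty$, let $\mathcal K=\{T,\dots,2T-1\}^d$ and $a=c_aT^{-r}$, with $c_a$ a small constant. For signs $\varepsilon=(\varepsilon_h)_{h\in\mathcal K}$, put

$$u_\varepsilon(x)=aT^{-d/2}\sum_{h\in\mathcal K}\varepsilon_h\sin(h\cdot x),\qquad f_\varepsilon=\phi\,(1+u_\varepsilon). \tag{B.9}$$

**Lemma B.7** (i) For small $c_a$ and large $T$, each $f_\varepsilon$ is a density satisfying (D), and $\operatorname{dist}(f_\varepsilon,\mathcal N)\ge ca$.

(ii) Let $\Gamma=E\{u_\varepsilon(Y-x)u_{\varepsilon'}(Y-x')\}$, where $x,x'\in\mathbb R^d$ and $Y$ is normal with any mean and covariance $I$ or $I/2$. Then $|\Gamma|\le Ca^2$. If $\varepsilon$ and $\varepsilon'$ are independent and uniform, then

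$$E_{\varepsilon,\varepsilon'}e^{b\Gamma}\le\exp(Cb^2a^4T^{-d}),\qquad E_{\varepsilon,\varepsilon'}e^{b\Gamma^2}\le1+Cba^4T^{-d},$$

the first for all real $b$ and the second for $0\le ba^4T^{-d}\le c$.

**Proof.** (i) The function $u_\varepsilon$ is odd, and $\sup|u_\varepsilon|\le aT^{d/2}\to0$. So $f_\varepsilon$ is a density whose moments tend to those of $\phi$. On a period cube, the derivatives of $u_\varepsilon$ of order $l$ have $L_2$ norm at most $CaT^l$. The Sobolev norm of $\phi u_\varepsilon$ of integer order $l$ is therefore at most $CaT^l$. By interpolation, its norm of order $r$ is at most $Cc_a$. This gives (D).

Next, $\|\phi u_\varepsilon\|_2\asymp a$, and the Fourier transform of $\phi u_\varepsilon$ is $O(e^{-T^2/8})$ on $|t|\le T/2$. Any normal density within distance $a$ of $f_\varepsilon$ tends to $\phi$ in $L_2$, so its covariance tends to $I$. Its Fourier transform, like that of $\phi$, then has exponentially small norm on $|t|>T/2$. Its distance from $f_\varepsilon$ is thus at least $ca$.

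(ii) Write $\Gamma=aT^{-d/2}\sum_h\varepsilon_h'd_h$, where $d_h=E\{u_\varepsilon(Y-x)\sin(h\cdot(Y-x'))\}$. The density of $Y$ modulo $2\pi$ is bounded, and these sines are orthogonal on a period cube. Bessel's inequality gives $\sum_hd_h^2\le Ca^2$. Hence $|\Gamma|\le Ca^2$. Given $\varepsilon$, the variable $\Gamma$ is a Rademacher sum with variance at most $Ca^4T^{-d}$. Both exponential bounds follow from its sub-Gaussianity. ∎

### B2 Proofs of the main results

**Proof of Theorem 3.1.** All fields in this proof have independent values, so they satisfy (M).

Suppose that two priors put mass at least $1-\eta/3$ on $H_0$ and on $H_1(\rho)$ respectively, and that the resulting laws of the data are within $\eta/3$ in total variation. Then $\mathcal R_n(\rho)\ge1-\eta$. We construct such priors with $\rho$ a small multiple of each of

$$T_{\rm or}^{-r},\qquad n^{-s\min(p,3)},\qquad \bar T^{-r},\quad\text{where }\ \bar T=\min\{\max(T_{\rm res},T_{\rm loc}),\,n^s\}.$$

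The largest of these three numbers is at least $\rho_n/2$, so this proves the theorem.

*Step 1: sampling error.* Take $g=0$ and $T=\lceil T_{\rm or}\rceil$. Compare $\phi$ with $f_\varepsilon$ for uniform signs. By Lemma B.7, the likelihood ratio has second moment

$$E_{\varepsilon,\varepsilon'}(1+\Gamma)^n\le E_{\varepsilon,\varepsilon'}e^{n\Gamma}\le\exp(Cn^2a^4T^{-d})\le\exp(Cc_a^4).$$

For small $c_a$ the total variation is at most $\eta/3$.

*Step 2: a trend that imitates noise.* Let $\mathbf e$ be the first coordinate vector of $\mathbb R^d$. Let $W_i$ be independent, equal to $x$ with probability $\pi$ and to zero otherwise. If $p\ge3$, take $x=cn^{-s}$ and $\pi=1/3$. If $p<3$, take $x=1$ and $\pi=(cn^{-s})^p$.

Under the null, let $f=\phi$ and $g_i=W_i\mathbf e$. Under the alternative, let $g=0$ and let $f$ be the convolution of $\phi$ with the law of $W_i\mathbf e$. The data have the same law in both cases. For small $c$, Lemma B.6 with $\ell=1$ shows that (G) holds with probability at least $1-\eta/3$. The alternative satisfies (D), since $|\psi(t)|\le e^{-|t|^2/2}$ and its moments tend to those of $\phi$.

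A normal density that nearly minimises the distance to $f$ has parameters tending to $(0,I)$. On the unit ball, both characteristic functions are then close to $e^{-|t|^2/2}$, so we may compare their logarithms. It follows that $\operatorname{dist}(f,\mathcal N)$ is at least a constant times the $L_2$ distance, on this ball, from $\log(1-\pi+\pi e^{\iota xt_1})$ to the polynomials of degree at most two.

In the first case this function is a quadratic, plus a nonzero multiple of $x^3t_1^3$, plus $O(x^4)$. In the second it is $\pi(e^{\iota t_1}-1)+O(\pi^2)$. In both cases the distance is at least a constant times $n^{-s\min(p,3)}$.

*Step 3: a trend that hides oscillations.* Let $A_1\ge8$ be a large constant, and put

$$\ell=\lfloor L\bar T^{-1/\gamma}\rfloor\ge1,\qquad m=\ell^N,\qquad\tau=A_1\bar T,\qquad T=\lceil2^{N+1}\tau\rceil .$$

For large $n$ we have $\bar T\ge T_{\rm res}$, $m\le n\bar T^{-1/s}$ and $\tau\le n$. Therefore, using $r>1$,

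$$\tau^2\ge64\,m\log n,\qquad ma^2\le T^{2-2r}\to0. \tag{B.10}$$

Either $\bar T=n^s$, and then $\ell=1$, or $\bar T\ge T_{\rm loc}$, and then

$$nma^4T^{-d}\le c_a^4\,n^2\bar T^{-D-1/s}\le c_a^4. \tag{B.11}$$

Choose a smooth $\omega\ge0$ on $\mathbb R^N$, vanishing outside $(-1,1)^N$, whose integer translates sum to one. Put $\omega_\lambda(i)=\omega(i/\ell-\lambda)$ and

$$g_i^\theta=\mathbf e\sum_{\lambda\in\mathbb Z^N}\theta_\lambda\omega_\lambda(i).$$

Fix an even integer $l>p+1$, and let $H(x)=\{\sin(x/l)/(x/l)\}^l$. This function is even and nonnegative, and it is the characteristic function of a law on $[-1,1]$. Let the $\theta_\lambda$ be independent with density proportional to

$$H(\tau x)e^{-mx^2}.$$

The normalising integral is at least $c/\tau$. Hence

$$E|\theta_\lambda|^p\le C\tau^{-p},\qquad P(|\theta_\lambda|>x)\le Ce^{-mx^2}. \tag{B.12}$$

Lemma B.6 applies with $\sigma=C/\tau$. It shows that (G) fails with probability at most $CA_1^{-p}\le\eta/3$.

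We use this trend prior under both hypotheses. The density is $\phi$ under the null, and $f_\varepsilon$ with independent uniform signs under the alternative. It remains to bound the total variation.

*Step 4: additional observations.* Revealing more data cannot decrease total variation. We reveal two arrays, chosen so that the null posterior of $\theta$ is a product measure that does not involve $Y$.

Let $\phi_*$ be the $N(0,I/2)$ density. Generate independent pairs $(\zeta_i,X_i)$ with density

$$\phi_*(\zeta)\,\phi_*(x-\zeta)\,\{1+u(x)\},$$

where $u=0$ under the null and $u=u_\varepsilon$ under the alternative. Then $X_i$ has the required marginal density. Reveal $Z_i=g_i^\theta+\zeta_i$.

Restrict $\lambda$ to the $O(n)$ indices for which $\omega_\lambda$ does not vanish on $\mathcal I$, and put $\Omega_{\lambda\lambda'}=\sum_{i\in\mathcal I}\omega_\lambda(i)\omega_{\lambda'}(i)$. The partition of unity gives $\sum_{i\in\mathbb Z^N}\omega_\lambda(i)=m$. So the row sums of $\Omega$ are at most $m$, and $0\le\Omega\le mI$. Reveal also

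$$V=(mI-\Omega)^{1/2}\theta+\zeta',$$

with independent noise $\zeta'\sim N(0,I/2)$.

Under the null law $P_0$, given $(Z,V,\theta)$, the $Y_i$ are independent $N(Z_i,I/2)$. The likelihood of $\theta$ is proportional to $\exp(2\theta\cdot S-m|\theta|^2)$, where

$$S_\lambda=\sum_i\omega_\lambda(i)\,\mathbf e\cdot Z_i+\{(mI-\Omega)^{1/2}V\}_\lambda .$$

Given $\theta$, the vector $S$ is $N(m\theta,mI/2)$. Thus the null posterior has independent coordinates, with densities proportional to $H(\tau x)\exp(2xS_\lambda-2mx^2)$.

Write $E_*$ for expectation over a draw $\vartheta$ from this posterior, or over two independent draws $\vartheta$ and $\vartheta'$. The likelihood ratio of $(Y,Z,V)$ is

$$\Lambda=E_\varepsilon E_*\prod_{i\in\mathcal I}\{1+u_\varepsilon(Y_i-g_i^\vartheta)\}. \tag{B.13}$$

*Step 5: the posterior removes single oscillations.* Let $\mathcal A$ be the event that $S_\lambda^2\le8m\log n$ for all $\lambda$. By (B.12) and a union bound, $P_0(\mathcal A)\to1$.

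Since $H$ is even and $\cosh\ge1$, the posterior normalising integral is at least $\int H(\tau x)e^{-2mx^2}dx\ge c/\tau$. The function $H(\tau x)$ is a mixture of $e^{\iota yx}$ with $|y|\le\tau$, and

$$\Big|\int e^{\iota yx+2xS_\lambda-2mx^2}dx\Big|=\Big(\frac{\pi}{2m}\Big)^{1/2}\exp\Big(\frac{S_\lambda^2}{2m}-\frac{y^2}{8m}\Big).$$

On $\mathcal A$, for $|y|\ge2\tau$, (B.10) therefore gives

$$|E_*e^{\iota y\vartheta_\lambda}|\le C\tau n^4\exp\{-\tau^2/(8m)\}\le Cn^{-3}.$$

At every site $i$, some $\lambda$ has $\omega_\lambda(i)\ge2^{-N}$. For this $\lambda$ and every $h\in\mathcal K$ we have $h_1\omega_\lambda(i)\ge2\tau$. Posterior independence gives $|E_*e^{\iota h\cdot g_i^\vartheta}|\le Cn^{-3}$. Hence, on $\mathcal A$,

$$\sup_{\varepsilon,\,i,\,y}\big|E_*u_\varepsilon(y-g_i^\vartheta)\big|\le Cn^{-3}. \tag{B.14}$$

*Step 6: the contribution of pairs.* Fix $(Z,V)$ in $\mathcal A$. For every $x$,

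$$\big|E_0[u_\varepsilon(Y_i-x)\mid Z,V]\big|\le e^{-T^2/4}\le n^{-3}.$$

By (B.13), $E_0[\Lambda\mid Z,V]=1+o(1)$, and

$$E_0[\Lambda^2\mid Z,V]=E_{\varepsilon,\varepsilon'}E_*\prod_i\{1+\Gamma_i+O(n^{-3})\}, \tag{B.15}$$

where all factors are nonnegative and

$$\Gamma_i=\int\phi_*(y-Z_i)\,u_\varepsilon(y-g_i^\vartheta)\,u_{\varepsilon'}(y-g_i^{\vartheta'})\,dy .$$

By (B.14), $|E_*\Gamma_i|\le Cn^{-6}$.

If $\ell=1$, then $g_i^\vartheta=\vartheta_i\mathbf e$. The factors in (B.15) are independent under $E_*$, so (B.15) is $1+o(1)$.

Otherwise (B.11) holds. Partition $\mathcal I$ by the cells $\ell z+\{0,\dots,\ell-1\}^N$, $z\in\mathbb Z^N$, and let $W_z$ be the sum of the $\Gamma_i$ over a cell. By Lemma B.7 and (B.10), $|W_z|\le Cma^2\le2^{-N}$.

The variable $W_z$ involves only coefficients with $\lambda\in z+\{0,1\}^N$. So the $W_z$ are independent under $E_*$ within each of the $2^N$ parity classes of $z$. Apply Hölder's inequality across the classes, then $e^x\le1+x+x^2$ for $|x|\le1$, and then Cauchy–Schwarz within cells:

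$$E_*e^{\sum_zW_z}\le\prod_z\big(E_*e^{2^NW_z}\big)^{2^{-N}}\le\exp\Big\{\sum_z\big(E_*W_z+2^NE_*W_z^2\big)\Big\}\le\exp\Big\{o(1)+2^Nnm\operatorname*{avg}_iE_*\Gamma_i^2\Big\}.$$

The posterior does not depend on the signs. By $1+x\le e^x$, Jensen's inequality, Lemma B.7(ii) and (B.11),

$$E_0[\Lambda^2\mid Z,V]\le\{1+o(1)\}\operatorname*{avg}_iE_*E_{\varepsilon,\varepsilon'}\exp(2^Nnm\Gamma_i^2)\le1+Cc_a^4+o(1).$$

In both cases $E_0[(\Lambda-1)^2\mid Z,V]\le Cc_a^4+o(1)$ on $\mathcal A$. The total variation is therefore

$$E_0(1-\Lambda)_+\le P_0(\mathcal A^c)+Cc_a^2+o(1).$$

This is at most $\eta/3$ for small $c_a$. By Lemma B.7(i), the alternatives are at distance at least $ca\asymp\bar T^{-r}$ from $\mathcal N$. ∎

**Remark (Hölder trends):** Build the priors of Steps 2 and 3 for a smoothness $\gamma'>\gamma$ and a large finite $p$. They satisfy the moment bounds of Lemma B.6 with $k=\lceil\gamma\rceil$ and $\sigma\le C(\ell/L)^{\gamma'}$. By a union bound, with probability tending to one, the maxima of $|g_i|$ and $\ell^k|\mathcal Dg_i|$ over the cube in that lemma are at most $n^{2/p}\sigma$. Its proof then gives

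$$\max_i|\nabla_u^kg_i|\le Cn^{2/p}(\ell/L)^{\gamma'-\gamma}(\|u\|/L)^\gamma .$$

The ratio $\ell/L$ is at most a negative power of $n$ that does not depend on $p$. So the Hölder condition of order $\gamma$ holds when $p$ is large. Taking $\gamma'$ close to $\gamma$ proves the assertion in Section 4(2).

**Proof of Theorem 3.2.** Let $\widetilde U$ be the statistic of Lemma B.4, and let $\lambda$ be a large constant. Reject when

$$\widetilde U>\lambda\qquad\text{or}\qquad Q_n>C_3\bar\rho_n .$$

By Lemmas B.4(i) and B.5, the probability of rejection under $H_0$ is at most $C/\lambda^2+o(1)$.

Suppose that $\operatorname{dist}(f,\mathcal N)\ge C_*\bar\rho_n$. By Plancherel's identity and the Gaussian decay of $\psi_0$,

$$C_*\bar\rho_n\le\|\delta\|_2\le\|\delta\|_*+\Big(\int_{|t|>\log n}|\psi|^2\Big)^{1/2}+n^{-1}.$$

One of the first two terms on the right is at least $C_*\bar\rho_n/3$. Choose $C_*>\max\{48C_3,\,3(C_2\lambda)^{1/2}\}$.

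If it is the first term, Lemma B.5 gives rejection with probability tending to one. If it is the second, Lemma B.4(ii) applies because $\tilde\rho\le\bar\rho_n$, and the probability of acceptance is at most $C/\lambda+o(1)$. For large $\lambda$, the two error probabilities sum to at most $\eta$ for all large $n$. ∎

**Proof of Theorem 3.4.** (i) In distribution, $Y_i=Y_i'+X_i'$, where the $X_i'$ are independent $N(0,c_0I)$ and are independent of the array $Y'$. Condition on $Y'$. For a residual statistic, condition also on the $X_i'$ outside $J_\ell$.

Lemma B.2 then applies to the independent field $X'$, with $\Delta=1$, constant shifts $y_i$ and $\mathcal E\le n^{-10}$. Each statistic in the scan therefore has $E\widetilde U^2\le C$. There are $O\{(\log n)^2\}$ statistics, so Chebyshev's inequality bounds the rejection probability by $C(\log n)^{-2}$.

(ii) The scan contains the statistic of Lemma B.4. Apply part (ii) of that lemma with $\lambda=(\log n)^2$. ∎
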